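\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title[Convergence of PINN training for the Landau--Coulomb equation]{Coercivity of the residual loss and global convergence of PINN gradient flow for the homogeneous Landau--Coulomb equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that gradient flow trains a wide physics-informed neural network (PINN) to the solution of the spatially homogeneous Fokker-Planck-Landau equation with Coulomb interaction. The initial datum is any probability density in a weighted Sobolev space, and the time interval is any finite one. The network has one hidden layer and conserves mass. It starts from random inner weights and zero output weights, and it is added to an arbitrary analytic initial guess of mass one. The loss is an exactly integrated, polynomially weighted residual, in which the collision coefficients are evaluated on the positive part of the network. As in the opPINN framework, the collision integral may be replaced by a surrogate, which we require to be sufficiently accurate in $C^1$. The main step is a theorem on the equation itself. With the same positive-part convention, the Landau--Coulomb equation does not blow up under a weighted $L^2$ source of any size and sign, as long as the mass stays positive. This extends the theorem of Guillen and Silvestre to the forced equation. It implies that, among functions of mass one, the loss is coercive and has the solution as its only critical point.
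\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation and main results}
The Fokker-Planck-Landau (FPL) equation is the basic model for Coulomb collisions in a plasma. Lee, Jang and Hwang \cite{LJH} proposed to solve it in two steps, under the name opPINN. A surrogate for the collision integrals is learned first. A physics-informed neural network (PINN) \cite{RPK} is then trained on the resulting residual. Their analysis, which assumes a classical solution, has two parts: some network has a small loss, and a small loss gives a small error.

This leaves open whether training finds a small loss. The loss is not convex, and it is not small when training starts, so estimates near the solution do not answer the question. Every function $g$ met during training solves the FPL equation with a source, namely its own residual. This source is large, changes sign, and is controlled only in $L^2$. To bound $g$ by its loss is therefore to prove global regularity for the FPL equation with an arbitrary source. Even without a source, global regularity was open until the work of Guillen and Silvestre \cite{GS}. It depends on the exact form of the equation, since an arbitrarily small increase of the reaction term produces blow-up \cite{Chen}.

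We prove such a bound and deduce that training converges. Throughout, the equation is homogeneous and three-dimensional, the interaction is Coulomb, and the time interval is finite. The contributions are the following.

\begin{itemize}
\item The FPL equation, with its coefficients evaluated on the positive part of the unknown, is globally well posed for weighted $H^1$ data and weighted $L^2$ sources of any size and sign, provided that the mass stays positive (Theorem \ref{thm:coercive}).

\item Among functions of mass one, the solution is the only critical point of the loss. On every sublevel set, the loss is comparable to the squared error and satisfies a Polyak--\L ojasiewicz inequality (Theorem \ref{thm:landscape}). For networks of any depth with sufficiently rich last-layer features, all stationary points in a given sublevel set are quasi-optimal (Corollary \ref{cor:stationary}).

\item Gradient flow on all parameters of a shallow network converges to the solution, in probability, as the width $N$ and the training time $s$ tend to infinity and the surrogate error $\varepsilon_D$ tends to zero (Theorem \ref{thm:training}). If the solution differs from the initial guess by a Schwartz function, and the inner weights are drawn from a density with polynomial tails, the squared error is $O(s^{-1}+N^{-1/2}+\varepsilon_D^2)$.
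\end{itemize}

The scheme differs from the implementation in \cite{LJH} in several ways. We work on $\R^3$ with a polynomial weight, and we measure the initial error with one derivative. We build the mass into the network. We take a positive part inside the collision operator instead of using a softplus output, and we use the non-divergence form, so that only one surrogate is needed. Integrals are exact, and training is continuous in time. The constants in the training theorem come partly from a compactness argument and are not explicit.

\subsection{The Fokker-Planck-Landau equation}
We normalize the Coulomb kernel as
\[
\Phi(z)=\frac{|z|^2I_3-z\otimes z}{8\pi|z|^3},\qquad z\in\R^3,
\]
and set
\[
D(\rho)=\Phi*\rho,\qquad F(\rho)=\nabla\cdot D(\rho)=-\frac{z}{4\pi|z|^3}*\rho .
\]
All gradients are in the velocity $v$ unless indicated. Since $\nabla\cdot F(\rho)=-\rho$, the collision operator has the two forms
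\begin{equation}\label{Q}
Q(\rho,u)=\nabla\cdot\big(D(\rho)\nabla u-F(\rho)u\big)=D(\rho):\nabla^2u+\rho u .
\end{equation}
The homogeneous FPL equation is
\begin{equation}\label{FPL}
\partial_tf=Q(f,f)\quad\text{on }(0,T)\times\R^3,\qquad f(0)=f_0 .
\end{equation}
Trial functions may change sign. We write $g_\pm=\max(\pm g,0)$ and consider
\begin{equation}\label{forced}
\partial_tg=Q(g_+,g)+r,\qquad g(0)=g_0 .
\end{equation}
For $g\geq0$ this is the FPL equation with source $r$.

\subsection{Fundamental properties and the Fisher information}
Equation \eqref{FPL} conserves mass, momentum and energy, and it dissipates entropy. Its global regularity rests on a further quantity, the Fisher information. For $h>0$ and $\ell=\log h$, this functional and its derivative in a direction $G$ are
\[
I(h)=\int h|\nabla\ell|^2\,dv,\qquad I'(h)G=-\int\big(2\Delta\ell+|\nabla\ell|^2\big)G\,dv .
\]
For $\alpha:(0,\infty)\to(0,\infty)$, let $Q_\alpha$ be the divergence-form operator in \eqref{Q} built from the kernel $\alpha(|z|)(|z|^2I_3-z\otimes z)$. We use \cite[Theorem 1.1]{GS} in the differential form in which it is proved there.

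\begin{theorem}[Guillen--Silvestre \cite{GS}]\label{thm:GS}
If $\lambda|\alpha'(\lambda)|\leq\sqrt{19}\,\alpha(\lambda)$ for all $\lambda>0$, then $I'(h)Q_\alpha(h,h)\leq0$ for every positive Schwartz function $h$.
\end{theorem}

We apply it only to one smooth $\alpha$ that is comparable to $\lambda^{-3}$.

\subsection{Related works}
For the unforced equation, the result of \cite{GS} was extended to rough data in \cite{GGL,DGGL,Ji}. Closest to our argument is Ji's lower bound for the dissipation of $I$ by a weighted integral of $f|\nabla^2\log f|^2$ \cite{Ji}. We obtain a bound of this type by splitting the kernel. The new difficulty in \eqref{forced} is that $g$ changes sign, and that an $L^2$ source need not keep $I(g_+)$ finite. We add to $g$ a corrector that makes it positive. The corrector creates a backward diffusion, which is small as long as little mass has been cancelled between $g_+$ and $g_-$. The total cancelled mass is bounded, so the construction has to be restarted only a bounded number of times.

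For kinetic equations, error bounds in terms of a loss are given in \cite{LJH}, and in \cite{KSKL} for a neural particle method. The need for velocity weights in the loss is shown for the BGK model in \cite{KSCL}.

Global convergence of gradient training on a residual loss is proved for linear equations in \cite{JSC}. Sirignano, Spiliopoulos and Cohen \cite{SSC} prove it for clipped gradient flow and semilinear elliptic equations with a bounded nonlinearity, assuming uniqueness and a surjective linearization. For more general nonlinear equations, Zhao and Luo \cite{ZL} prove that random feature models converge to some critical point. We know of no earlier published global convergence theorem for a nonlinear collision operator. Equation \eqref{FPL} is quasilinear, so the derivative of the loss is not weakly continuous. We handle this with a compactness property in the spirit of Browder's condition $(S)_+$ \cite{Browder}.

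We also borrow the following ideas. The Newton direction is used to exclude false critical points of least-squares functionals in \cite{LM,Pedregal}; see also \cite{ETO}. The small motion of the inner weights of wide networks underlies \cite{JGH,COB}. Comparison with a sampled reference network appears in \cite{JT}.

\subsection{Outline of the paper}
Section \ref{sec:method} describes the surrogate, the network and the training. Section \ref{sec:convergence} states the results, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:linear} contains linear estimates. Appendices \ref{app:coercive}--\ref{app:training} prove the three theorems.

\section{Methodology: a mass-conserving PINN with an operator surrogate}\label{sec:method}

\subsection{Function spaces}
Fix $T>0$ and $k\geq26$. All constants may depend on them. Write $\br v=(1+|v|^2)^{1/2}$, $\omega=\br v^{2k}$ and $\|u\|_{L^p_m}=\|\br v^mu\|_{L^p}$. As in \cite{Guo}, we measure derivatives with a matrix that has the degeneracy of $D$:
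\[
S(v)\xi\cdot\xi=\br v^{-3}\big(|\xi|^2+|v\times\xi|^2\big),\qquad \br v^{-3}I_3\leq S\leq\br v^{-1}I_3 .
\]
The Hilbert spaces $\cH_0,\cH_1,\cH_2$ are defined by the norms
\begin{gather*}
\|u\|_0^2=\int u^2\omega,\qquad \|u\|_1^2=\|u\|_0^2+\int|S^{1/2}\nabla u|^2\omega,\\
\|u\|_2^2=\|u\|_1^2+\int|S^{1/2}\nabla^2u\,S^{1/2}|^2\omega .
\end{gather*}
Matrix norms are Frobenius norms. For a symmetric matrix field $B$ we put $[B]=\sup_v|S^{-1/2}BS^{-1/2}|$. The space $C_c^\infty$ is dense in each $\cH_j$, and
\begin{equation}\label{emb}
\|u\|_{L^1_{k-2}}\leq C\|u\|_0,\quad \|\br v^{k-\frac32}u\|_{H^1}\leq C\|u\|_1,\quad \|\br v^{k-3}u\|_{H^2}\leq C\|u\|_2 .
\end{equation}
Set
\[
X=H^1(0,T;\cH_0)\cap L^2(0,T;\cH_2),\qquad Y=\cH_1\times L^2(0,T;\cH_0).
\]
Let $Au=u-\omega^{-1}\nabla\cdot(\omega S\nabla u)$. The bound $|\nabla\cdot S|\leq C\br v^{-2}$ and a density argument give
\begin{equation}\label{trace}
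\|Au+S:\nabla^2u\|_0\leq C\|u\|_1,\qquad \frac{d}{dt}\|u\|_1^2=2(\partial_tu,Au)_0\quad\text{for }u\in X.
\end{equation}
Thus $X\subset C([0,T];\cH_1)$. By the Rellich and Arzel\`a--Ascoli theorems, the embedding $X\subset C([0,T];L^2_6)$ is compact. Finally, let
\[
\cA=\Big\{g\in X:\int g(t)\,dv\equiv1\Big\},\qquad X_0=\Big\{u\in X:\int u(t)\,dv\equiv0\Big\}.
\]
The initial datum is any $f_0\in\cH_1$ with $f_0\geq0$ and $\int f_0=1$.

\subsection{Step 1: the operator surrogate}
A surrogate is a $C^1$ map $D^{nn}$ from $\cH_0$ to the Banach space of symmetric matrix fields with norm $[\,\cdot\,]$. As in \cite{LJH}, we take its accuracy as a hypothesis.

\medskip
\noindent\textbf{Assumption $(R,\varepsilon_D)$.} For all $\rho\geq0$ with $\|\rho\|_0\leq R$ and all $u\in\cH_0$,
\[
[D^{nn}(\rho)-D(\rho)]\leq\varepsilon_D,\qquad [dD^{nn}(\rho)u-D(u)]\leq\varepsilon_D\|u\|_0 .
\]
The choice $D^{nn}=D$, $\varepsilon_D=0$ is allowed. It gives a PINN without operator learning.

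\begin{remark}
For any $R$ and $\varepsilon_D>0$, a linear layer acting on finitely many cell averages satisfies the assumption. Take $D^{nn}=D\circ\Pi$, where $\Pi$ averages over a fine grid in a large cube and is zero outside. The exterior of the cube contributes little by Lemma \ref{lem:coeff}(a). By \eqref{kernel}, the kernels $S(v)^{-1/2}\Phi(v-\cdot)S(v)^{-1/2}$, $v\in\R^3$, are bounded in $W^{1,1}\cap L^{5/2}$ of the cube. They are therefore precompact in $L^2$ of the cube, and their cell averages approximate them uniformly.
\end{remark}

\subsection{Step 2: the network and its training}

\subsubsection{Network for Step 2}
Let $\chi$ be the multiple of $\br v^{-k-3}$ with integral one. For $w\in\R^5$ put
\[
\sigma_w(t,v)=\tanh\big(w\cdot(1,t,v)\big),\qquad \phi(w)=\chi\Big(\sigma_w-\int\chi\sigma_w\,dv\Big).
\]
Then $\phi\in C^1(\R^5;X_0)$ and
\begin{equation}\label{feature}
\|\phi(w)\|_X+\|\nabla_w\phi(w)\|_X\leq C\br w^2 .
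\end{equation}
Fix an initial guess $\bar g\in\cA$ that is real analytic in $v$ for each $t$, for example a Maxwellian. It need not be positive or close to the solution. The network is
\[
f^{nn}(\theta)=\bar g+\frac1{\sqrt N}\sum_{j=1}^Nc_j\phi(w_j)\in\cA,\qquad\theta=(c_j,w_j)_{j=1}^N .
\]

\subsubsection{Loss functions for Step 2}
The training loss is
\[
\cL^{nn}(g)=\|g(0)-f_0\|_1^2+\int_0^T\big\|\partial_tg-D^{nn}(g_+):\nabla^2g-g_+^2\big\|_0^2\,dt .
\]
With $D$ in place of $D^{nn}$ it becomes
\[
\cL(g)=\|\cN(g)\|_Y^2,\qquad \cN(g)=\big(g(0)-f_0,\ \partial_tg-Q(g_+,g)\big).
\]
For a measurable function $0\leq\vartheta\leq1$ of $(t,v)$, define
\[
L_{g,\vartheta}u=\big(u(0),\ \partial_tu-Q(g_+,u)-Q(\vartheta u,g)\big).
\]
We write $L_g$ when $\vartheta=\one_{\{g>0\}}$, and we set $d\cL(g)u=2(\cN(g),L_gu)_Y$. This is the G\^ateaux derivative of $\cL$ if $\{g=0\}$ is a null set. We define $d\cL^{nn}(g)$ in the same way, taking $\one_{\{g>0\}}u$ as the derivative of $g_+$.

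\subsubsection{Training for Step 2}
Let $\nu$ be a probability measure on $\R^5$ with a continuous positive density. We set $c_j(0)=0$, draw the $w_j(0)$ independently from $\nu$, and solve
\begin{equation}\label{flow}
\theta'(s)=-\nabla_\theta\,\cL^{nn}\big(f^{nn}(\theta(s))\big).
\end{equation}
For each $t$, the function $f^{nn}(\theta)(t,\cdot)$ is analytic and has mass one, so its zero set is null. By dominated convergence the objective is $C^1$ in $\theta$. Peano's theorem gives solutions of \eqref{flow}. They are global because $\int_0^s|\theta'|^2\leq\cL^{nn}(\bar g)$. Our results hold for every such solution.

\section{On convergence of the trained network to the solution of the FPL equation}\label{sec:convergence}

The first theorem concerns the equation alone.

\begin{theorem}[No blow-up under an arbitrary source]\label{thm:coercive}
Let $(g_0,r)\in Y$ and $M\geq1$ satisfy
\[
\|(g_0,r)\|_Y\leq M,\qquad m(t):=\int g_0\,dv+\int_0^t\!\!\int r\,dv\,dt'\geq\frac1M\quad\text{on }[0,T].
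\]
Then \eqref{forced} has a unique solution $g\in X$, and there is $C=C(M,T,k)$ such that
\begin{equation}\label{apriori}
\|g\|_X\leq C,\qquad D(g_+)\geq C^{-1}S .
\end{equation}
The solutions for two such data satisfy
\begin{equation}\label{stability}
\|g-\tilde g\|_X\leq C\|(g_0-\tilde g_0,\,r-\tilde r)\|_Y .
\end{equation}
If $g_0\geq0$ and $r\geq0$, then $g\geq0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:coercive}.
\end{proof}

\begin{remark}
The lower bound on the mass is needed. As $\lambda\to\infty$, the positive, time-independent functions $g=\lambda^{-1}\chi(v)(2+\sin\lambda v_1)$ are bounded in $\cH_1$. Their residuals are bounded by Lemma \ref{lem:coeff}(a), but $\|g\|_X\to\infty$. This is why we build the mass into the network.
\end{remark}

From now on, $f\in\cA$ is the nonnegative solution of \eqref{FPL} given by Theorem \ref{thm:coercive}. The second theorem describes the loss on a sublevel set $\cA_E=\{g\in\cA:\cL(g)\leq E\}$.

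\begin{theorem}[The loss has no false critical points]\label{thm:landscape}
The solution $f$ is the only local minimizer of $\cL$ on $\cA$. For every $E>0$ there are $C,\varepsilon_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $g\in\cA_E$,
\[
C^{-1}\|g-f\|_X^2\leq\cL(g)\leq C\|g-f\|_X^2,\qquad \cL(g)\leq C\|d\cL(g)\|_{X_0^*}^2 .
\]
\item[(ii)] If $g\in\cA_E$, $\cL(g)\leq\varepsilon_0$ and $y\in\cA$, then
\[
d\cL(g)(g-y)\geq\cL(g)-C\|y-f\|_X^2 .
\]
\item[(iii)] For every $\varepsilon>0$ and every dense set $\mathcal Y\subset\cA$, there are $\kappa>0$ and finitely many $y_1,\dots,y_m\in\mathcal Y$ such that
\[
\max_{1\leq i\leq m}d\cL(g)(g-y_i)\geq\kappa\qquad\text{for all }g\in\cA_E\text{ with }\cL(g)\geq\varepsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:landscape}.
\end{proof}

Although $\cA_E$ is not compact, part (iii) says that moving towards one of finitely many fixed functions always lowers the loss at a definite rate. A finite network can do this.

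\begin{corollary}[Stationary points are quasi-optimal]\label{cor:stationary}
For every $E>0$ there are $C,\eta>0$ and $y_1,\dots,y_m\in\cA$ such that the following holds. Let $V\subset\cA$ be an affine subspace with $\dist_X(y_i,V)\leq\eta$ for all $i$. If $g\in V\cap\cA_E$ and $d\cL(g)(g-y)=0$ for all $y\in V$, then
\[
\|g-f\|_X\leq C\dist_X(f,V).
\]
\end{corollary}
\begin{proof}
Apply (iii) with $\varepsilon=\varepsilon_0$. By (i) and Lemma \ref{lem:coeff}(a), $d\cL$ is bounded on $\cA_E$. Hence $d\cL(g)(g-y_i)\leq C\eta<\kappa$ if $\eta$ is small. So $\cL(g)<\varepsilon_0$, and (ii) and (i) give the claim.
\end{proof}

The corollary applies to a mass-conserving network of any depth with a linear output layer. At a stationary point, take for $V$ the functions obtained by varying the output weights.

To state the main theorem, define for $a:\R^5\to\R$
\[
\|a\|_\nu^2=\int a(w)^2\br w^4\,d\nu(w),\qquad y_a=\bar g+\int a(w)\phi(w)\,d\nu(w).
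\]
The functions $y_a$ with $\|a\|_\nu<\infty$ are dense in $\cA$, by Lemma \ref{lem:density}.

\begin{theorem}[Global convergence of training]\label{thm:training}
Fix $f_0$, $\bar g$ and $\nu$ as in Section \ref{sec:method}. There are $R,\varepsilon_*>0$, and for each $\delta\in(0,1)$ a constant $C_\delta$, with the following property. Suppose that $D^{nn}$ satisfies Assumption $(R,\varepsilon_D)$ with $\varepsilon_D\leq\varepsilon_*$. Let $N\geq1$ and $\|a\|_\nu<\infty$. Then, with probability at least $1-\delta$, every solution of \eqref{flow} satisfies, for all $s>0$,
\begin{equation}\label{oracle}
\|f^{nn}(\theta(s))-f\|_X^2\leq C_\delta\Big(\|y_a-f\|_X^2+\big(1+\|a\|_\nu^2\big)\Big(\frac1s+\frac1{\sqrt N}\Big)+\varepsilon_D^2\Big).
\end{equation}
In particular, the error tends to zero in probability as $s,N\to\infty$ and $\varepsilon_D\to0$, at any relative speeds.

Suppose in addition that $f-\bar g$ is the restriction of a Schwartz function on $\R^4$, and that the density of $\nu$ is at least $c\br w^{-p}$ for some $c,p>0$. Then the right side of \eqref{oracle} can be replaced by $C_\delta'(s^{-1}+N^{-1/2}+\varepsilon_D^2)$.
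\end{theorem}
\begin{proof}
See Appendix \ref{app:training}.
\end{proof}

\begin{remark}[Connection between the three theorems]
The loss decreases along \eqref{flow}, so Theorem \ref{thm:coercive} keeps the network bounded in $X$. Theorem \ref{thm:landscape}(iii) then drives the loss of a wide network below $\varepsilon_0$, in a time independent of $N$. After that, Theorem \ref{thm:landscape}(ii) takes the place of convexity.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For the homogeneous Coulomb equation, a bound on the residual controls a trial function of mass one, however far it is from the solution. As a result the loss has no false critical points, and gradient flow on a wide mass-conserving network reaches the solution, also with a sufficiently accurate operator surrogate. We have not treated quadrature errors, stochastic optimizers, the training of the surrogate or a softplus output layer. Explicit constants and their dependence on $T$ also remain open.

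\appendix

\section{Linear estimates}\label{app:linear}

Put
\[
\Phi_1(z)=\frac{|z|^2I_3-z\otimes z}{8\pi\br z^3},\qquad D_1(\rho)=\Phi_1*\rho,\qquad\beta(x)=(1+x)\log(1+x)-x .
\]
Part (c) of the next lemma is a version of the classical ellipticity bound \cite{DV,Silvestre}.

\begin{lemma}\label{lem:coeff}
Let $\rho\in L^2_6$.
\begin{enumerate}
\item[(a)] We have $[D(\rho)]\leq C\|\rho\|_{L^1}^{1/12}\|\rho\|_{L^2_6}^{11/12}$. For $u\in\cH_2$, we have $\|Q(\rho,u)\|_0\leq C\|\rho\|_{L^2_6}\|u\|_2$ and $\int Q(\rho,u)=0$.
\item[(b)] There is $b\geq0$ with $\|b\|_{L^6}\leq1$ such that, for $l=1,2,3$,
\[
|S^{-1/2}\partial_lD(\rho)S^{-1/2}|+\br v^2|\partial_lD(\rho)|\leq C\|\rho\|_{L^2_6}\big(1+\br v^{-3}b\big).
\]
\item[(c)] If $\rho\geq0$, $\int\rho\geq1/K$ and $\int(\br v^2\rho+\beta(\rho))\leq K$, then $D(\rho)\geq D_1(\rho)\geq c(K)S$ with $c(K)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
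Let $z=v-v_*$, and let $S(v)\xi\cdot\xi=S(v)\xi'\cdot\xi'=1$. Then $|\xi|\leq\br v^{3/2}$ and $|z\times\xi|\leq\br{v_*}\br v^{3/2}$, and likewise for $\xi'$. Also,
\[
\Phi(z)\xi\cdot\xi'=\frac{(z\times\xi)\cdot(z\times\xi')}{8\pi|z|^3}.
\]
If $|z|\geq\br v/2$, this expression and its gradient in $z$ are bounded by $C\br{v_*}^2$. If $|z|<\br v/2$, then $\br{v_*}$ and $\br v$ are comparable, and we use $|\Phi|\leq C|z|^{-1}$ and $|\nabla\Phi|\leq C|z|^{-2}$. Altogether,
\begin{equation}\label{kernel}
\begin{aligned}
|S^{-1/2}\Phi(z)S^{-1/2}|&\leq C\br{v_*}^3(1+|z|^{-1}),\\
|S^{-1/2}\partial_l\Phi(z)S^{-1/2}|+\br v^2|\partial_l\Phi(z)|&\leq C\br{v_*}^2+C\br v^{-3}\br{v_*}^6|z|^{-2}.
\end{aligned}
\end{equation}
The first bound in (a) follows from the first line, together with
\[
\big\||\cdot|^{-1}*u\big\|_{L^\infty}\leq C\|u\|_{L^1}^{1/3}\|u\|_{L^2}^{2/3},\qquad \|\rho\|_{L^1_3}\leq C\|\rho\|_{L^1}^{1/4}\|\rho\|_{L^2_6}^{3/4}.
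\]
Agmon's inequality and \eqref{emb} give
\begin{equation}\label{agmon}
\|\rho u\|_0\leq\|\rho\|_{L^2_3}\|\br v^{k-3}u\|_{L^\infty}\leq C\|\rho\|_{L^2_3}\|u\|_1^{1/2}\|u\|_2^{1/2}.
\end{equation}
This yields the bound on $Q$. Its integral vanishes by the divergence form and density.

For (b), use the second line of \eqref{kernel}. The function $|\cdot|^{-2}*(\br\cdot^6|\rho|)$ has $L^6$ norm at most $C\|\rho\|_{L^2_6}$, by the Hardy--Littlewood--Sobolev inequality.

For (c), let $|\xi|=1$. Then $|z\times\xi|$ is the distance from $v_*$ to the line $v+\R\xi$. Choose $R_1=R_1(K)$ with $\int_{B_{R_1}}\rho\geq1/(2K)$. Since $\beta$ is superlinear, there is $r_1=r_1(K)>0$ such that any tube of radius $r_1$ meets $B_{R_1}$ in a set of $\rho$-mass at most $1/(4K)$. For $v_*\in B_{R_1}$ outside the tube around our line, we have $\br z\leq C\br v$ and
\[
|z\times\xi|\geq\max(r_1,|v\times\xi|-R_1)\geq c(1+|v\times\xi|).
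\]
Integrating over these $v_*$ proves (c).
\end{proof}

The next two lemmas hold on every subinterval of $[0,T]$, with the same constants.

\begin{lemma}\label{lem:linear}
Let $\rho\in C([0,T];L^2_6)$ satisfy $\|\rho(t)\|_{L^2_6}\leq K$ and $D(\rho)\geq S/K$. Let $P(t,\cdot):\cH_0\to\cH_0$ be measurable in $t$, vanish at $0$, and be Lipschitz with a constant $p(t)$, where $\|p\|_{L^2(0,T)}\leq K$. Then for each $(u_0,r)\in Y$, the problem
\[
\partial_tu=Q(\rho,u)+P(t,u)+r,\qquad u(0)=u_0
\]
has a unique solution $u\in X$, and $\|u\|_X+\sup_t\|u(t)\|_1\leq C(K)\|(u_0,r)\|_Y$.
\end{lemma}

\begin{proof}
Let $B=D(\rho)$ and $u\in C_c^\infty$. Multiply the identity
\[
\partial_{ij}u\,\partial_{lm}u=\partial_{il}u\,\partial_{jm}u+\partial_j(\partial_iu\,\partial_{lm}u)-\partial_l(\partial_iu\,\partial_{jm}u)
\]
by $\omega B_{ij}S_{lm}$, sum over the indices, and integrate. The first term on the right gives
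\[
\int\omega\tr(B\nabla^2u\,S\nabla^2u)\geq K^{-1}\big(\|u\|_2^2-\|u\|_1^2\big).
\]
Integrate the other two terms by parts. We use Lemma \ref{lem:coeff}(a),(b) and the bounds $S\leq I_3$, $|\nabla\omega|\leq C\omega$ and $|S^{-1/2}\partial_lS\,S^{-1/2}|\leq C$. In absolute value, these terms are at most
\begin{multline*}
C\int\omega\,(1+\br v^{-3}b)\,|S^{1/2}\nabla u|\,|S^{1/2}\nabla^2u\,S^{1/2}|\\
\leq C\|u\|_2\big(\|u\|_1+\|\br v^{k-3}\nabla u\|_{L^3}\big)\leq C\|u\|_1^{1/2}\|u\|_2^{3/2}.
\end{multline*}
With \eqref{trace}, \eqref{agmon} and Young's inequality, we obtain for all $u\in\cH_2$
\begin{equation}\label{garding}
-(Q(\rho,u),Au)_0\geq c\|u\|_2^2-C\|u\|_1^2,\qquad \|Au\|_0^2\geq c\|u\|_2^2-C\|u\|_1^2 .
\end{equation}
The second inequality is the same computation with $B=S$. A solution therefore satisfies
\[
\frac d{dt}\|u\|_1^2+c\|u\|_2^2\leq C(1+p^2)\|u\|_1^2+C\|r\|_0^2 .
\]
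Gronwall's inequality and the equation give the estimate. The same argument applied to a difference gives uniqueness.

We turn to existence. The operator $A$ is the self-adjoint operator in $\cH_0$ associated with the form $\|\cdot\|_1^2$. Its domain is $\cH_2$, by interior elliptic regularity and \eqref{garding} applied to cutoffs of $u$. By the spectral theorem, $u\mapsto(u(0),\partial_tu+Au)$ is an isomorphism from $X$ to $Y$. The estimate above holds uniformly for the operators $\partial_t+(1-\lambda)A-\lambda Q(\rho,\cdot)$, $0\leq\lambda\leq1$. The method of continuity settles the case $P=0$. The general case follows by contraction on intervals where $\int p^2$ is small.
\end{proof}

In the following lemma, the only upper bound on $\rho$ that enters the constant is its mass.

\begin{lemma}\label{lem:negative}
Let $0\leq\rho\in C([0,T];L^2_6)$ satisfy $\int\rho(t)\leq K$ and $D(\rho)\geq S/K$. Let $u\in X$ and $0\leq r\in L^2(0,T;\cH_0)$ satisfy $\partial_tu-D(\rho):\nabla^2u\geq-r$. Then
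\[
\sup_t\|u_-(t)\|_0^2\leq C(K)\Big(\|u_-(0)\|_0^2+\int_0^T\|r\|_0^2\,dt\Big).
\]
\end{lemma}

\begin{proof}
Write $y=u_-$ and $D=D(\rho)$. Multiply by $-y\omega$ and integrate by parts, using $\partial_{ij}D_{ij}=-\rho$:
\begin{align*}
\frac12\frac d{dt}\|y\|_0^2&\leq-\int\omega D\nabla y\cdot\nabla y-2\int yD\nabla y\cdot\nabla\omega-\frac12\int y^2(D:\nabla^2\omega+\rho\omega)+(y,r)_0\\
&\leq-\frac12\int\omega D\nabla y\cdot\nabla y+C\int y^2\br v^{2k-2}\tr D+(y,r)_0 .
\end{align*}
Here $\tr D=(4\pi|\cdot|)^{-1}*\rho$. By Hardy's inequality and \eqref{emb}, for every $v_*$,
\[
\int\frac{y^2\br v^{2k-2}}{|v-v_*|}\,dv\leq\Big\|\frac{\br v^{k-3/2}y}{|v-v_*|}\Big\|_{L^2}\|y\|_0\leq C\|y\|_1\|y\|_0 .
\]
So the middle term is at most $CK\|y\|_1\|y\|_0$. We conclude with $D\geq S/K$ and the inequalities of Young and Gronwall.
\end{proof}

\section{Proof of Theorem \ref{thm:coercive}}\label{app:coercive}

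In Steps 1--5, $g\in X$ is a given solution of \eqref{forced}, and we prove \eqref{apriori}. We write $\rho=g_+$. Note that $\int\rho\geq\int g=m(t)\geq1/M$. Constants depend only on $M,T,k$ unless stated otherwise.

\subsection*{Step 1. Mass, energy and entropy}
Let $\varphi=\br v^j$ with $j\in\{0,2,24\}$. Test the divergence form of \eqref{forced} with $\varphi\min(\rho/\epsilon,1)$. Two terms contain the derivative of the truncation. The diffusion term is nonpositive. The drift term is at most $\int_{\{0<g<\epsilon\}}\varphi|F(\rho)||\nabla g|$, which tends to zero with $\epsilon$. Letting $\epsilon\to0$ and symmetrizing, we get, in the sense of distributions in $t$,
\begin{equation}\label{kato}
\begin{aligned}
\frac d{dt}\int\rho\varphi&\leq\int\rho\,\big(D(\rho):\nabla^2\varphi+2F(\rho)\cdot\nabla\varphi\big)+\int r_+\varphi,\\
2\int\rho F(\rho)\cdot\nabla\varphi&=-\iint\rho\rho_*\frac{(v-v_*)\cdot(\nabla\varphi-\nabla\varphi_*)}{4\pi|v-v_*|^3}\leq0 .
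\end{aligned}
\end{equation}
A star denotes evaluation at $v_*$, and the last sign comes from the convexity of $\varphi$. For $j=0$ and $j=2$, the first integral on the right of the first line vanishes. Hence $\int\br v^2\rho\leq C$, and the continuous function
\begin{equation}\label{mu}
\mu(t)=\int_0^t\!\!\int r_+\,dv\,dt'-\int\rho(t)\,dv
\end{equation}
is nondecreasing, with $\mu(T)-\mu(0)\leq C$. Its increments measure the mass cancelled between $g_+$ and $g_-$.

Next let $\lambda=\log(1+\rho)$, so that $\rho\nabla\lambda=\nabla(\rho-\lambda)$. Testing \eqref{forced} with $\lambda$ gives
\[
\frac d{dt}\int\beta(\rho)=-\int(1+\rho)D(\rho)\nabla\lambda\cdot\nabla\lambda+\int\rho(\rho-\lambda)+\int r\lambda .
\]
Since $\Phi\geq0$,
\begin{align*}
0&\leq\frac12\iint\rho\rho_*\,\Phi(v-v_*)(\nabla\lambda-\nabla\lambda_*)\cdot(\nabla\lambda-\nabla\lambda_*)\\
&=\int\rho D(\rho)\nabla\lambda\cdot\nabla\lambda-\int(\rho-\lambda)^2 .
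\end{align*}
Using $\lambda^2\leq\rho\lambda\leq\beta(\rho)+\rho$, we find
\[
\frac d{dt}\int\beta(\rho)\leq\int\lambda(\rho-\lambda)+\int r\lambda\leq2\int(\beta(\rho)+\rho)+\|r\|_0^2 .
\]
Thus $\int\beta(\rho)\leq C$. We apply Lemma \ref{lem:coeff}(c), and then Lemma \ref{lem:negative} with $u=g$. This gives $c_0>0$ such that
\begin{equation}\label{elliptic}
D(\rho)\geq D_1(\rho)\geq c_0S,\qquad\|g_-(t)\|_0\leq C\qquad\text{on }[0,T].
\end{equation}

\subsection*{Step 2. A positive majorant}
Let $\eta\in(0,1]$ be a constant to be chosen, and let $[t_0,t_1]$ be an interval with $\mu(t_1)-\mu(t_0)\leq\eta$. On this interval let $n\in X$ solve
\[
\partial_tn=D(\rho):\nabla^2n+r_-,\qquad n(t_0)=g_-(t_0).
\]
It exists by Lemma \ref{lem:linear} with $P(t,u)=-\rho u$, since $\rho\in L^2(0,T;L^\infty)$. We do not use the estimate of that lemma here.

Apply Lemma \ref{lem:negative} to $n$, to $g+n$ and to $-n$. With \eqref{elliptic}, this gives $n\geq0$, $g+n\geq0$ and $\|n(t)\|_0\leq C$. In particular $n\geq g_-$. Set
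\[
\psi=\eta\br v^{-8},\qquad h=g+n+\psi,\qquad q=h-\rho=n-g_-+\psi .
\]
Then $\psi\leq q\leq n+\psi$. Hence
\begin{equation}\label{qbound}
\|q\|_{L^2_6}+\|h\|_{L^1_2}\leq C,
\end{equation}
with $C$ independent of $\eta$ and of the interval.

We have $\frac d{dt}\int n=-\int\rho n+\int r_-\leq\int r_-$. We also have $g_-=\rho-g$ and $\frac d{dt}\int g=\int r$. It follows that
\[
\int(n-g_-)(t)\,dv\leq\mu(t)-\mu(t_0)\leq\eta .
\]
So $\|q\|_{L^1}\leq C\eta$, and Lemma \ref{lem:coeff}(a) gives $[D(q)]\leq C\eta^{1/12}$. We now fix $\eta=\eta(M,T,k)$ so that $[D(q)]\leq c_0/4$.

\subsection*{Step 3. The equation for the majorant}
Let $\alpha(\lambda)=\frac1{8\pi}\big(\lambda^{-3}-\frac12\br\lambda^{-3}\big)$ for $\lambda>0$. With $x=\lambda/\br\lambda\in(0,1)$,
\[
\frac{\lambda|\alpha'(\lambda)|}{\alpha(\lambda)}=3+\frac{3x^3(1-x^2)}{2-x^3}\leq\frac{15}4<\sqrt{19}.
\]
So Theorem \ref{thm:GS} applies to $\alpha$. Put $d_1(h)=-\partial_{ij}D_1(h)_{ij}$. Then
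\[
Q(h,h)=Q_\alpha(h,h)+\tfrac12D_1(h):\nabla^2h+\tfrac12d_1(h)h .
\]
Adding the equations for $g$ and $n$ gives $\partial_th=D(\rho):\nabla^2(h-\psi)+\rho^2+r_+$. Since $\rho=h-q$, this reads
\begin{equation}\label{heq}
\partial_th=Q_\alpha(h,h)+B:\nabla^2h+G,
\end{equation}
where
\[
B=\tfrac12D_1(h)-D(q),\qquad G=\tfrac12d_1(h)h-q(h+\rho)-D(\rho):\nabla^2\psi+r_+ .
\]
The matrix $B$ is bounded. We have $h\geq\rho$ and
\[
|\nabla\Phi_1(v-v_*)|+|\nabla^2\Phi_1(v-v_*)|\leq C\br v^{-2}\br{v_*}^2.
\]
Therefore \eqref{elliptic}, \eqref{qbound}, the choice of $\eta$ and Lemma \ref{lem:coeff}(b) give
\begin{equation}\label{Bbound}
B\geq\frac{c_0}4\br v^{-3}I_3,\qquad|\nabla B|\leq C\br v^{-2}(1+\br v^{-3}b),\qquad|d_1(h)|\leq C\br v^{-2},
\end{equation}
with $\|b(t)\|_{L^6}\leq1$.

\subsection*{Step 4. The Fisher information of the majorant}
We first justify the calculus for functions $h=\psi+p$ with $0\leq p\in\cH_2$. Let $\ell=\log h$. Because $h\geq\psi$ and \eqref{emb} holds, the functions
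\[
\sqrt h\,\nabla^2\ell\in L^2,\qquad\sqrt h\,|\nabla\ell|^2\in L^2,\qquad\sqrt h\,\nabla\ell\in L^2\cap L^3
\]
depend continuously on $p\in\cH_2$. So the integrations by parts below need only be checked for $p\in C_c^\infty$.

For such $p$, apply Theorem \ref{thm:GS} to $he^{-\epsilon|v|^2}$ and let $\epsilon\to0$, using dominated convergence. By continuity in $p$,
\begin{equation}\label{GSh}
I'(h)Q_\alpha(h,h)\leq0\qquad\text{for all }0\leq p\in\cH_2 .
\end{equation}
The identity $2\int h^{-3}|\nabla h|^4=\int h^{-2}\nabla\cdot(|\nabla h|^2\nabla h)$ gives
\[
\int h\big(|\nabla^2\ell|^2+|\nabla\ell|^4\big)\leq C\int\frac{|\nabla^2h|^2}h\leq C(1+\|p\|_2^2).
\]
For $p=g+n\in X$, the right side is integrable in time. Mollifying $p$ in time, which preserves its sign, we conclude that $I(h)$ is absolutely continuous, with derivative $I'(h)\partial_th$.

Now write $I=I(h)$ and
\[
J=\int\br v^{-3}h\big(|\nabla^2\ell|^2+|\nabla\ell|^4\big),\qquad W=(1+I)^{1/2}(1+I+J)^{1/2}.
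\]
From $\int\br v^{-3}h|\nabla\ell|^4=-\int h\,\nabla\cdot(\br v^{-3}|\nabla\ell|^2\nabla\ell)$ and Young's inequality,
\begin{equation}\label{J}
J\leq C\int\br v^{-3}h|\nabla^2\ell|^2+CI .
\end{equation}
The function $U=\br v^{-3/2}\sqrt h$ satisfies $\|U\|_{H^1}^2\leq C(1+I)$ and $\|U\|_{H^2}^2\leq C(1+I+J)$. The Agmon and Gagliardo--Nirenberg inequalities give
\begin{equation}\label{W}
\|U\|_{L^\infty}^2+\|\br v^{-3/2}\nabla\sqrt h\|_{L^3}^2\leq CW .
\end{equation}

Consider the term $B:\nabla^2h$ in \eqref{heq}. Since $h\nabla(2\Delta\ell+|\nabla\ell|^2)=2\nabla\cdot(h\nabla^2\ell)$, two integrations by parts give
\[
I'(h)\,\nabla\cdot(B\nabla h)=-2\int h\,\partial_{il}\ell\;\partial_l(B_{ij}\partial_j\ell).
\]
Also $B:\nabla^2h=\nabla\cdot(B\nabla h)-h(\nabla\cdot B)\cdot\nabla\ell$. Using \eqref{Bbound}, \eqref{J} and \eqref{W}, we get
\begin{align*}
I'(h)(B:\nabla^2h)&\leq-2\int h\tr(\nabla^2\ell\,B\,\nabla^2\ell)+C\int h|\nabla B||\nabla\ell|\big(|\nabla^2\ell|+|\nabla\ell|^2\big)\\
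&\leq-cJ+CI+CJ^{1/2}\Big(\int\big(1+\br v^{-3}b^2\big)|\nabla\sqrt h|^2\Big)^{1/2}\\
&\leq-cJ+CI+CJ^{1/2}W^{1/2}.
\end{align*}

For the last term in \eqref{heq}, we have $|I'(h)G|\leq CJ^{1/2}(\int\br v^3G^2/h)^{1/2}$. We estimate the four parts of $G$, using $h\geq\rho$ and $h\geq\psi$:
\begin{gather*}
\int\br v^3d_1(h)^2h\leq C,\qquad\int\br v^3\frac{q^2(h+\rho)^2}h\leq4\|q\|_{L^2_3}^2\|U\|_{L^\infty}^2\leq CW,\\
\int\br v^3\frac{|D(\rho)|^2|\nabla^2\psi|^2}\psi\leq C\int\br v^{-9}|D(\rho)|^2\leq C\|\rho\|_{L^1}^2,\qquad\int\br v^3\frac{r_+^2}\psi\leq C\|r\|_0^2 .
\end{gather*}
The third estimate uses Minkowski's inequality and $\sup_{v_*}\int\br v^{-9}|v-v_*|^{-2}dv<\infty$. Combining these bounds with \eqref{GSh} and Young's inequality,
\begin{equation}\label{fisher}
\frac{dI}{dt}\leq-cJ+CI+CJ^{1/2}\big(W+\|r\|_0^2\big)^{1/2}\leq C\big(1+I+\|r\|_0^2\big).
\end{equation}

\subsection*{Step 5. Iteration}
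Suppose that $\|g(t_0)\|_1\leq K$. In this step, $C_K$ denotes constants that depend on $K,M,T,k$.

Since $h(t_0)=\rho(t_0)+\psi$, we have $I(h(t_0))\leq C(1+K^2)$. By \eqref{fisher} and Sobolev's inequality,
\[
\|\rho\|_{L^3}\leq\|h\|_{L^3}\leq CI(h)\leq C_K\qquad\text{on }[t_0,t_1].
\]
Hence $\|D(\rho)\|_{L^\infty}\leq C_K$. Then \eqref{kato} with $j=24$, together with \eqref{emb}, gives $\|\rho\|_{L^1_{24}}\leq C_K$. By H\"older's inequality,
\[
\|\rho\|_{L^2_6}\leq\|\rho\|_{L^1_{24}}^{1/4}\|\rho\|_{L^3}^{3/4}\leq C_K .
\]
Lemma \ref{lem:linear} with $P=0$ now bounds by $C_K$ both $\|g(t_1)\|_1$ and the $X$ norm of $g$ on $[t_0,t_1]$.

By \eqref{mu}, we can divide $[0,T]$ into at most $1+C/\eta$ intervals, on each of which $\mu$ increases by at most $\eta$. This number depends only on $M,T,k$. Applying the last bound to these intervals in turn proves \eqref{apriori}.

\subsection*{Step 6. Stability, sign and existence}
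Let $g,\tilde g$ be two solutions and $u=g-\tilde g$. We can write $g_+-\tilde g_+=\vartheta u$ with $0\leq\vartheta\leq1$. Then
\[
\partial_tu=Q(g_+,u)+Q(\vartheta u,\tilde g)+r-\tilde r .
\]
The map $u\mapsto Q(\vartheta u,\tilde g(t))$ has norm at most $C\|\tilde g(t)\|_2$ on $\cH_0$. So \eqref{apriori} and Lemma \ref{lem:linear} give \eqref{stability}, and hence uniqueness. The statement on the sign follows from Lemma \ref{lem:negative}.

For existence, let $\cA^m$ be the set of $g\in X$ with $\int g(t)=m(t)$ for all $t$. It is closed and contains $m(t)\chi$. Put
\[
\mathcal R(g)=\big(g(0)-g_0,\ \partial_tg-Q(g_+,g)-r\big).
\]
By dominated convergence, $\mathcal R$ has the one-sided derivative
\[
\mathcal R'(g;u)=\big(u(0),\ \partial_tu-Q(g_+,u)-Q(\one_{\{g>0\}}u+\one_{\{g=0\}}u_+,\,g)\big).
\]
Every $g\in\cA^m$ solves \eqref{forced} with its own initial value and residual, so \eqref{apriori} applies to it. By Lemma \ref{lem:linear}, there is $u\in X$ with $\mathcal R'(g;u)=-\mathcal R(g)$. Integrating this equation in $v$ shows that $u\in X_0$. Thus
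\begin{equation}\label{newton}
\|\mathcal R(g+\lambda u)\|_Y=(1-\lambda)\|\mathcal R(g)\|_Y+o(\lambda)\ \text{ as }\lambda\downarrow0,\qquad\|u\|_X\leq C'\|\mathcal R(g)\|_Y,
\end{equation}
where $C'$ depends only on $M$ and on an upper bound for $\|\mathcal R(g)\|_Y$.

For each $\epsilon>0$, Ekeland's principle \cite{Ekeland} gives $g\in\cA^m$ such that $\|\mathcal R(g)\|_Y\leq\|\mathcal R(m\chi)\|_Y$ and
\[
\|\mathcal R(g')\|_Y\geq\|\mathcal R(g)\|_Y-\epsilon\|g'-g\|_X\qquad\text{for all }g'\in\cA^m .
\]
By \eqref{newton}, $\|\mathcal R(g)\|_Y\leq\epsilon C'\|\mathcal R(g)\|_Y$, with $C'$ independent of $\epsilon$. For small $\epsilon$ this forces $\mathcal R(g)=0$. \qed

\section{Proof of Theorem \ref{thm:landscape}}\label{app:landscape}

The statement on local minimizers follows from \eqref{newton} with $\mathcal R=\cN$. By Theorem \ref{thm:coercive}, the set $\cA_E$ is bounded in $X$, and $D(g_+)\geq S/C$ on it. In particular, $\|d\cL(g)\|_{X^*}\leq C\cL(g)^{1/2}$ on $\cA_E$. By Lemma \ref{lem:linear}, for each $g\in\cA_E$ and $0\leq\vartheta\leq1$ there is $u$ with
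\begin{equation}\label{onto}
L_{g,\vartheta}u=\cN(g),\qquad\|u\|_X\leq C\cL(g)^{1/2}.
\end{equation}
Both components of $\cN(g)$ have zero mass, so $u\in X_0$.

\subsection*{Proof of (i)}
The two-sided bound follows from \eqref{stability} and Lemma \ref{lem:coeff}(a). For $\vartheta=\one_{\{g>0\}}$, the function $u$ in \eqref{onto} satisfies $d\cL(g)u=2\cL(g)$. This gives the last inequality.

\subsection*{Proof of (ii)}
Let $u=g-f$. Since $g_+-f=\one_{\{g>0\}}u-\one_{\{g\leq0\}}f$ and $\cN(f)=0$,
\[
\cN(g)-L_gu=\big(0,\ Q(\one_{\{g>0\}}u,u)+Q(\one_{\{g\leq0\}}f,f)\big).
\]
The first term is $O(\|u\|_X^2)$ in $L^2(0,T;\cH_0)$. For the second, note that $0\leq\one_{\{g\leq0\}}f\leq|u|\one_{\{0<f\leq|u|\}}$. By Lemma \ref{lem:coeff}(a), H\"older's inequality and $\|u(t)\|_{L^6_8}\leq C\|u\|_X$, its squared norm is at most
\[
C\|u\|_X^2\int_0^T\big\|\br v^{-2}\one_{\{0<f\leq|u|\}}\big\|_{L^3}^2\,\|f(t)\|_2^2\,dt .
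\]
By dominated convergence, the integral tends to zero as $\|u\|_X\to0$. Hence $\|\cN(g)-L_gu\|_Y=o(\|u\|_X)$. By (i), there is $\varepsilon_0>0$ such that $d\cL(g)(g-f)\geq\frac32\cL(g)$ whenever $\cL(g)\leq\varepsilon_0$. It remains to use
\[
|d\cL(g)(f-y)|\leq C\cL(g)^{1/2}\|y-f\|_X\leq\tfrac12\cL(g)+C\|y-f\|_X^2 .
\]

\subsection*{Proof of (iii)}
Choose a sequence $(y_i)\subset\mathcal Y$ that is dense in $\cA$. If the claim fails, there are $g_n\in\cA_E$ with $\cL(g_n)\geq\varepsilon$ and $d\cL(g_n)(g_n-y_i)\leq1/n$ for all $i\leq n$. Since $d\cL(g_n)$ is bounded,
\begin{equation}\label{minty}
\limsup_{n\to\infty}d\cL(g_n)(g_n-y)\leq0\qquad\text{for every }y\in\cA .
\end{equation}
Along a subsequence, $g_n$ converges to some $g\in\cA$, weakly in $X$ and strongly in $C([0,T];L^2_6)$. In particular, $D(g_+)\geq S/C$.

We first show that the convergence is strong in $X$. Put $u_n=g_n-g$ and $e_n=L_{g,0}u_n$. Then $e_n\rightharpoonup0$ in $Y$. The functions $(g_n)_+-g_+$ and $\one_{\{g_n>0\}}u_n$ tend to zero in $L^\infty(0,T;L^2_6)$. So Lemma \ref{lem:coeff}(a) gives
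\[
\cN(g_n)=\cN(g)+e_n+o(1),\qquad L_{g_n}u_n=e_n+o(1)
\]
in the norm of $Y$. Therefore $d\cL(g_n)u_n=2\|e_n\|_Y^2+o(1)$. By \eqref{minty} with $y=g$, we get $e_n\to0$. Lemma \ref{lem:linear} then gives $u_n\to0$ in $X$. Thus $\cN(g_n)\to\cN(g)$ and $\varepsilon\leq\cL(g)\leq E$.

Along a further subsequence, $\one_{\{g_n>0\}}$ converges weakly-$*$ in $L^\infty$ to some $0\leq\vartheta\leq1$. Fix $u\in X_0$. Then $\one_{\{g_n>0\}}u\rightharpoonup\vartheta u$ in the space $L^2((0,T),\|g(t)\|_2^2dt;L^2_6)$. The linear map $Q(\cdot,g)$ is bounded from this space to $L^2(0,T;\cH_0)$. Since $g_n\to g$ in $X$, it follows that $L_{g_n}u\rightharpoonup L_{g,\vartheta}u$ in $Y$. Now \eqref{minty} with $y=g-u$ gives
\[
(\cN(g),L_{g,\vartheta}u)_Y\leq0\qquad\text{for all }u\in X_0 .
\]
Taking $u$ from \eqref{onto} gives $\cL(g)\leq0$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:training}}\label{app:training}

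We begin with a form of the ridgelet representation; see \cite{SM}.

\begin{lemma}\label{lem:density}
The set $\mathcal Y=\{y_a:\|a\|_\nu<\infty\}$ is dense in $\cA$. Under the additional hypotheses of Theorem \ref{thm:training}, it contains $f$.
\end{lemma}

\begin{proof}
Let $u$ be a real Schwartz function of $x=(t,v)\in\R^4$, and write $w=(w_0,w')\in\R\times\R^4$. Away from the origin, the Fourier transform of $\tanh$ is the smooth, nonvanishing function $\gamma(\lambda)=-i\pi/\sinh(\pi\lambda/2)$. Choose $\zeta\in C_c^\infty((1,2);\mathbb C)$ with $(2\pi)^4\int\zeta\gamma\lambda^{-4}d\lambda=1$, and set
\[
\tilde a(w)=\operatorname{Re}\int\zeta(\lambda)\,\hat u(\lambda w')\,e^{-i\lambda w_0}\,d\lambda .
\]
This is a Schwartz function. Integrating first in $w_0$ and then in $w'$ gives
\[
\int\tilde a(w)\sigma_w(x)\,dw=\operatorname{Re}\iint\zeta(\lambda)\gamma(\lambda)\,\hat u(\lambda w')\,e^{i\lambda w'\cdot x}\,d\lambda\,dw'=u(x).
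\]
Hence $\int\tilde a\,\phi\,dw=\chi u-\chi\int\chi u\,dv$, and the integral converges in $X$ by \eqref{feature}.

These functions are dense in $X_0$. Indeed, restrictions of $C_c^\infty(\R^4)$ functions are dense in $X$, and $U\mapsto U-\chi\int U\,dv$ is a bounded projection onto $X_0$. Truncating $\tilde a$ to a large ball and dividing by the density of $\nu$ proves the first claim. For the second, take $u=(f-\bar g)/\chi$ and do not truncate.
\end{proof}

Write $g(s)=f^{nn}(\theta(s))$ and $\Lambda(s)=\cL^{nn}(g(s))$. Then $\Lambda'=-|\theta'|^2$.

\subsection*{Step 1. The trajectory stays in a sublevel set}
Let $E=(\cL(\bar g)^{1/2}+2)^2$. By Theorem \ref{thm:coercive}, we can choose $R$ with $\sup_t\|g(t)\|_0\leq R$ for all $g\in\cA_E$. Assumption $(R,\varepsilon_D)$ then gives
\begin{equation}\label{surrogate}
|\cL^{nn}(g)^{1/2}-\cL(g)^{1/2}|+\|d\cL^{nn}(g)-d\cL(g)\|_{X^*}\leq C_1\varepsilon_D
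\end{equation}
for $g\in\cA_E$ and $\varepsilon_D\leq1$. Since $\Lambda$ is nonincreasing, as long as the trajectory stays in $\cA_E$ we have
\begin{equation}\label{almost}
\cL(g(s))^{1/2}\leq\cL(g(s'))^{1/2}+2C_1\varepsilon_D\qquad\text{for }s'\leq s .
\end{equation}
We require $\varepsilon_*\leq1$ and $2C_1\varepsilon_*\leq\min(1,\frac12\varepsilon_0^{1/2})$, with $\varepsilon_0$ from Theorem \ref{thm:landscape}. By continuity, the trajectory never leaves $\cA_E$. Moreover,
\begin{equation}\label{length}
\int_0^\infty|\theta'|^2\,ds\leq E,\qquad|c(s)|^2\leq Es .
\end{equation}

\subsection*{Step 2. Reference networks}
For $\|a\|_\nu<\infty$, write $a_j=a(w_j(0))$ and
\[
Z_a=\frac1N\sum_ja_j^2\br{w_j(0)}^4+N\Big\|\bar g+\frac1N\sum_ja_j\phi(w_j(0))-y_a\Big\|_X^2 .
\]
Independence and \eqref{feature} give $\mathbb EZ_a\leq C\|a\|_\nu^2$.

Fix a time $\tau>0$, and let $d_j=\sup_{s\leq\tau}|w_j(s)-w_j(0)|$. By \eqref{length}, $\sum_jd_j^2\leq E\tau$. Define
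\[
c_j^*=N^{-1/2}a_j\one_{\{d_j\leq1\}},\qquad y(s)=\bar g+N^{-1/2}\sum_jc_j^*\phi(w_j(s)).
\]
In both cases $d_j\leq1$ and $d_j>1$, the bound \eqref{feature} gives, for $s\leq\tau$,
\[
\|\one_{\{d_j\leq1\}}\phi(w_j(s))-\phi(w_j(0))\|_X\leq C\br{w_j(0)}^2d_j .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{reference}
|c^*|^2\leq Z_a,\qquad\|y(s)-y_a\|_X^2\leq CZ_a\frac{1+\tau}N\qquad\text{for }s\leq\tau .
\end{equation}
The network is linear in $c$, so \eqref{flow} yields
\begin{equation}\label{identity}
d\cL^{nn}(g(s))\big(g(s)-y(s)\big)=-c'(s)\cdot(c(s)-c^*).
\end{equation}

\subsection*{Step 3. The loss becomes small}
Apply Theorem \ref{thm:landscape}(iii) with $\varepsilon=\varepsilon_0/4$ and the set $\mathcal Y$ of Lemma \ref{lem:density}. This gives $\kappa$ and functions $y_{a^1},\dots,y_{a^m}$. By \eqref{surrogate}, after decreasing $\varepsilon_*$,
\[
\max_id\cL^{nn}(g)(g-y_{a^i})\geq\tfrac34\kappa\qquad\text{for }g\in\cA_E\text{ with }\cL(g)\geq\varepsilon_0/4 .
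\]
By Markov's inequality, there is $K=K(\delta)$, independent of $N$ and $a$, such that with probability at least $1-\delta$,
\[
\max_iZ_{a^i}\leq K,\qquad Z_a\leq K\|a\|_\nu^2 .
\]
We work on this event. Choose $s_0\geq1$ with
\begin{equation}\label{s0}
\int_0^{s_0}\frac{\kappa^2\,ds}{8(Es+K)}>E .
\end{equation}
Use Step 2 with $\tau=s_0$ for each $a^i$. By \eqref{reference}, there is $N_0=N_0(\delta)$ such that for $N\geq N_0$, replacing $y_{a^i}$ by its reference network changes $d\cL^{nn}(g)(g-y_{a^i})$ by at most $\kappa/4$.

Let $N\geq N_0$, and suppose that $\cL(g(s))\geq\varepsilon_0/4$ on all of $[0,s_0]$. Then \eqref{identity} and \eqref{length} give
\[
\kappa/2\leq|\theta'(s)|\big(\sqrt{Es}+\sqrt K\big)\qquad\text{on }[0,s_0].
\]
By \eqref{s0}, this contradicts \eqref{length}. So the loss falls below $\varepsilon_0/4$ by time $s_0$. By \eqref{almost}, $\cL(g(s))\leq\varepsilon_0$ for all $s\geq s_0$.

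\subsection*{Step 4. The rate}
Let $N\geq N_0$ and $\tau\geq2s_0$, and use Step 2 for the given $a$. For $s_0\leq s\leq\tau$, we combine \eqref{identity}, \eqref{surrogate} and Theorem \ref{thm:landscape}(i),(ii):
\begin{align*}
-\frac12\frac d{ds}|c-c^*|^2&\geq\cL(g)-C\|y-f\|_X^2-C_1\varepsilon_D\big(\|g-f\|_X+\|y-f\|_X\big)\\
&\geq\tfrac14\Lambda(s)-C\big(\|y(s)-f\|_X^2+\varepsilon_D^2\big).
\end{align*}
Integrate over $[s_0,\tau]$. We use that $\Lambda$ is nonincreasing, that $|c(s_0)-c^*|^2\leq2Es_0+2Z_a$, and \eqref{reference}. The result is
\[
\Lambda(\tau)\leq C_\delta\Big(\|y_a-f\|_X^2+\big(1+\|a\|_\nu^2\big)\Big(\frac1\tau+\frac\tau N\Big)+\varepsilon_D^2\Big).
\]
Given $s>0$, take $\tau=\min(s,\sqrt N)$. By Theorem \ref{thm:landscape}(i) and \eqref{surrogate},
\[
\|g(s)-f\|_X^2\leq C(\Lambda(s)+\varepsilon_D^2)\leq C(\Lambda(\tau)+\varepsilon_D^2).
\]
This proves \eqref{oracle} when $N\geq N_0$ and $\tau\geq2s_0$. In the remaining cases, $s^{-1}+N^{-1/2}$ is bounded below by a positive constant depending on $\delta$. Then \eqref{oracle} holds, with a larger $C_\delta$, because $\cA_E$ is bounded. The last two assertions of the theorem follow from Lemma \ref{lem:density}. \qed

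\end{document}
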